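# Exact error exponents for the empirical Bayesian test of the smoothness

Claude

*Autonomous unpublished manuscript*

Belitser and Enikeeva proposed to test the Sobolev smoothness of a signal in Gaussian white noise by means of the marginal maximum likelihood estimator $\hat\beta$ of the regularity of a Gaussian prior. They bounded the probabilities of undersmoothing and oversmoothing from above. We determine their logarithmic asymptotics. For every signal in the Sobolev space of order $\beta$, the probability that $\hat\beta\le\beta$ equals $\exp\{-(I(\beta)+o(1))n^{1/(2\beta+1)}\}$ with an explicit constant $I(\beta)$, and we characterize all signals for which this holds. Over Sobolev balls we find the exact worst-case exponent and the critical constant in the margin $c/\log n$. For oversmoothing we give two-sided bounds that need no lower bound on the signal. For signals with power-law tails they yield the exact order and constant.

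*AMS subject classification.* Primary 62G10; secondary 60F10, 62C12, 62G20.

*Key words and phrases.* Empirical Bayes, large deviations, marginal likelihood, smoothness testing, white noise model.

## 1 Introduction

Consider the observations
$$X_i=\theta_i+n^{-1/2}\xi_i,\qquad i\in\mathbb N,$$
where the $\xi_i$ are independent standard normal variables, the signal $\theta\in\ell_2$ is unknown, and $n\to\infty$. Write
$$A_\theta(\beta)=\sum_i i^{2\beta}\theta_i^2,\qquad T_\theta(k)=\sum_{i>k}\theta_i^2 .$$
The Sobolev space $\Theta_\beta$ and the ball $\Theta_\beta(Q)$ are defined by $A_\theta(\beta)<\infty$ and $A_\theta(\beta)\le Q$. The smoothness of $\theta$ is $\bar\beta=\sup\{\beta:\theta\in\Theta_\beta\}$.

Belitser and Enikeeva (2005) based inference about $\bar\beta$ on the maximizer $\hat\beta$ of the marginal likelihood under the priors $\bigotimes_i\mathcal N(0,i^{-2b-1})$. Their Theorem 1 states that, for $\theta\in\Theta_\beta$, any $C>0$ and sufficiently large $c$ and $n$,
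$$\mathrm P_\theta\{\hat\beta\le\beta-c/\log n\}\le C_1\exp\{-Cn^{1/(2\beta+1)}\}.$$
Their Theorem 2 bounds the probability of oversmoothing, with an exponent of order $n^{1/(2\bar\beta+3)}$, under an additional assumption called Condition A.

Later work has located $\hat\beta$ with probability tending to one. Knapik, Szabó, van der Vaart and van Zanten (2016) showed that $\hat\beta\ge\beta-c/\log n$ uniformly over any ball $\Theta_\beta(Q)$, for some sufficiently large $c$. They also gave a deterministic upper bound for $\hat\beta$. Szabó, van der Vaart and van Zanten (2015) treated self-similar and polished tail signals, and Rousseau and Szabó (2017) treated general priors and models. Karvonen (2023) studied the noiseless analogue. Carpentier (2015) and Gutzeit (2019) solved a different problem, that of minimax separation rates between nested smoothness balls. Exact error exponents are known in some order selection problems (Gassiat and Boucheron (2003)), but we know of none for $\hat\beta$.

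This paper replaces the upper bounds by exact asymptotics. Theorem 1 gives the undersmoothing exponent for every real $c$, including $c\le0$, and shows that it applies precisely when $T_\theta(k)=o(k^{-2\beta})$. Theorem 2 gives the worst-case exponent over a ball of any radius. It also gives the value of $c$ at which the worst-case probability passes from one to zero. Theorems 3 and 4 concern oversmoothing. If $T_\theta(k)\asymp k^{-2\bar\beta}$ and $\beta>\bar\beta$, then $-\log\mathrm P_\theta\{\hat\beta\ge\beta\}$ has the order $n^\chi$, where
$$\chi=1-\frac{2\bar\beta}{(2\beta+1)(2\beta-2\bar\beta+1)}>\frac1{2\bar\beta+1}.$$

Comparing two values of the likelihood through the exponential Markov inequality is the method of Belitser and Ghosal (2003) and Belitser and Enikeeva (2005). The use of the sign of the score follows Knapik et al. (2016). Tilting of Gaussian quadratic forms and entropy duality are standard in large deviations; see Bercu, Gamboa and Rouault (1997), Bryc and Dembo (1997) and Csiszár (1984). To obtain the exact undersmoothing constant we use all likelihood comparisons simultaneously, and solve the resulting variational problem by a unimodality argument.

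Section 2 introduces the estimator. Section 3 contains the theorems, and Section 4 the lemmas on which they rest. Testing is considered in Section 5 and the scope of the results in Section 6. Two computations are left to the Appendix.

## 2 Empirical Bayes approach

Put $Y=\sqrt nX$ and, for $b>0$,
$$w_i(b)=\frac n{n+i^{2b+1}},\quad N(b)=n^{1/(2b+1)},\quad \Lambda(b)=\sum_i\log(1+ni^{-2b-1}),\quad U(b)=\sum_iw_i(b)\log i .$$
All four are nonincreasing in $b$. Twice the marginal log-likelihood, relative to pure noise, is
$$G(b)=\sum_iw_i(b)Y_i^2-\Lambda(b).$$
Since $w_i'=-2w_i(1-w_i)\log i$ and $\Lambda'=-2U$,
$$G'(b)=2U(b)\big(1-|Y|_b^2\big),\qquad |y|_b^2=\frac1{U(b)}\sum_iw_i(b)\big(1-w_i(b)\big)y_i^2\log i .\tag{1}$$
Note that $|\cdot|_b$ is a seminorm.

Fix $\kappa>0$ and compact sets $S_n\subset[\kappa,\infty)$ such that
$$\sup_{\kappa\le b\le b^*}\operatorname{dist}(b,S_n)=o(1/\log n)\quad\text{for every }b^*<\infty.\tag{2}$$
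This covers the grids of Belitser and Enikeeva, for which $\kappa=1/2$, and the intervals $[\kappa,\log n]$. No bound on the cardinality of $S_n$ is needed. By (2), any bounded $b\ge\kappa$ can be replaced by $b'\in S_n$ with $N(b')\sim N(b)$. If $b$ stays away from $\kappa$, then $b'$ can be taken on either side of $b$.

Let $\hat\beta$ be the smallest maximizer of $G$ over $S_n$. Then
$$\sum_i\big(w_i(\hat\beta)-w_i(b)\big)Y_i^2\ge\Lambda(\hat\beta)-\Lambda(b),\qquad b\in S_n.\tag{3}$$

Throughout, $\beta>\kappa$ is fixed and
$$p=2\beta+1,\qquad W(u)=\frac1{1+u^p},\qquad B=\int_0^\infty W(u)\,du=\frac{\pi/p}{\sin(\pi/p)} .$$
Integrals in $u$ are over $(0,\infty)$. Integration by parts gives $\int W(1-W)\,du=B/p$ and $\int\log(1+u^{-p})\,du=pB$. The letter $C$ denotes constants that do not depend on $n$. The asymptotics of $\sum_iw_i$, $U$ and $\Lambda$ are given in Lemma 8 and are used freely.

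We need two standard inequalities. Gaussian concentration gives, for summable $a_i\in[0,1]$ and $x\ge0$,
$$\mathrm P\Big\{\Big(\sum_ia_i\xi_i^2\Big)^{1/2}\ge\Big(\sum_ia_i\Big)^{1/2}+x\Big\}\le e^{-x^2/2}.\tag{4}$$
The data processing inequality for the Kullback–Leibler divergence gives, for any event $\mathcal A$,
$$-\tilde{\mathrm P}(\mathcal A)\log\mathrm P(\mathcal A)\le\mathrm{KL}(\tilde{\mathrm P},\mathrm P)+\log2 .\tag{5}$$

## 3 Main results

We begin with undersmoothing. For a fixed $c\in\mathbb R$ let
$$\beta_n=\beta-\frac c{\log n},\qquad N=N(\beta_n)\sim e^{2c/p^2}n^{1/p}.$$
For $0<\omega\le\pi/(p+1)$ put
$$r(\omega)=\Big(\frac{\sin\omega}{\sin p\omega}\Big)^{p/(p-1)},\qquad R(\omega)=\frac{\sin((p-1)\omega)}{(p-1)\sin\omega}.$$
Since $x\cot x$ decreases on $(0,\pi)$, the function $r$ increases from $p^{-p/(p-1)}$ to $1$. For the same reason, $R$ decreases from $1$ if $p>2$, and $R\ge1$ if $p\le2$.

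If $p>2$, let $\omega$ be the unique root of $r(\omega)=R(\omega)$. If $p\le2$, let $\omega=\pi/(p+1)$. With $r=r(\omega)$, define
$$I(\beta)=B\Big(p\,r^{1/p}\cos\omega-r\cos p\omega-\frac{p-1}2(1+r^2)\Big).$$

**Theorem 1.** *The constant $I(\beta)$ is positive, and every $\theta\in\ell_2$ satisfies $\mathrm P_\theta\{\hat\beta\le\beta_n\}\ge\exp\{-(I(\beta)+o(1))N\}$. The relation*
$$\log\mathrm P_\theta\Big\{\hat\beta\le\beta-\frac c{\log n}\Big\}\sim-I(\beta)\,e^{2c/(2\beta+1)^2}\,n^{1/(2\beta+1)}$$
*holds if and only if*
$$T_\theta(k)=o(k^{-2\beta}),\qquad k\to\infty.\tag{6}$$
*In particular, it holds for every $\theta\in\Theta_\beta$.*

**Remark 1.** For example, $I(1/2)=\pi/4$ and $I(1)\approx1.093$. A signal in $\Theta_{\beta_0}$ satisfies (6) for all $\beta\le\beta_0$, so the theorem describes the lower tail of $\hat\beta$ on the whole of $(\kappa,\beta_0]$. The constant obtained in the proof of Theorem 1 of Belitser and Enikeeva is positive only for large $c$, and it grows like $e^{c/p^2}/16$.

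To treat balls, define for $t\in(0,1)$
$$h_t(u)=\frac{W(u)-W(u/t)}{1-t}=\frac{1-t^p}{1-t}\cdot\frac{u^p}{t^p+u^p}\,W(u),\tag{7}$$
and by continuity $h_0=W$ and $h_1=pW(1-W)$. Then $W(1-W)\le h_t\le pW$ and $\int h_t\,du=B$.

For a finite positive measure $\lambda$ on $[0,1]$ with total mass $|\lambda|$, let $g_\lambda=\int h_t\,\lambda(dt)$. For $q\ge0$ and $g_\lambda\le1$ put
$$\Phi_q(\lambda)=\frac12\Big(pB|\lambda|+\int\log(1-g_\lambda)\,du-q\sup_{u>0}\frac{u^{1-p}g_\lambda(u)}{1-g_\lambda(u)}\Big),\qquad I(\beta,q)=\sup_{\lambda:\,g_\lambda\le1}\Phi_q(\lambda).$$
The value $-\infty$ is allowed for $\Phi_q$, and $0\cdot\infty=0$. Finally, let
$$q^*=4p(p-1)(2p-1)^{1/p-2}B .$$

**Theorem 2.** *Let $Q\ge0$ and $q=Qe^{-2c/p}$. Then*
$$\lim_{n\to\infty}\frac1N\log\sup_{\theta\in\Theta_\beta(Q)}\mathrm P_\theta\{\hat\beta\le\beta_n\}=-I(\beta,q),$$
*and $I(\beta,0)=I(\beta)$. If $q<q^*$, then $I(\beta,q)>0$. If $q>q^*$, then the supremum of the probabilities tends to one.*

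**Remark 2.** For $Q>0$ the critical margin is therefore $c^*=\frac p2\log(Q/q^*)$. This identifies the threshold for the constant left unspecified by Knapik et al. (2016). Their estimator maximizes over $[0,\log n]$, but by their result it exceeds $\kappa$ with probability tending to one, uniformly over the ball.

*Proof of Theorems 1 and 2.* Lemma 3 gives the upper bounds, with exponent $I(\beta,q)$ on the ball and $I(\beta,0)$ under (6). Lemma 5 gives the matching lower bounds, the assertion for $q>q^*$, and the necessity of (6). Lemma 2 evaluates $I(\beta,0)$ and proves positivity. □

We turn to oversmoothing. Here $c=0$, so that $N=n^{1/p}$. Let $\Pi_k$ set the coordinates with index greater than $k$ to zero. Define
$$E_n=\Big\{x\in\ell_2:\sum_ii^px_i^2\log i\le BN\log N\Big\},\qquad D_n(\theta;\rho,a)=\sup_{k\ge N}\Big(\sqrt n\operatorname{dist}(\Pi_k\theta,\rho E_n)-a\sqrt k\Big)_+ ,$$
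where the distance is in $\ell_2$ and $k$ is real. The next theorem says that oversmoothing requires the noise to cancel the part of the signal that lies outside $E_n$, as far as that part stands above the noise level.

**Theorem 3.** *Let $Q>0$ and $\varepsilon\in(0,1)$. There are positive $a_1,a_2,C,n_0$ such that, for all $n\ge n_0$ and all $\theta\in\Theta_\kappa(Q)$,*
$$\frac12D_n^2(\theta;1+\varepsilon,a_1)\le-\log\mathrm P_\theta\{\hat\beta\ge\beta\}\le\frac{1+\varepsilon}2D_n^2(\theta;1-\varepsilon,a_2)+CN .$$
*The same bounds hold for the event $\{\hat\beta>\beta\}$.*

*Proof.* Let $N\le k\le N(\kappa)$. By Lemma 6, the event $\hat\beta\ge\beta$ implies
$$\|\Pi_k\xi\|\ge\sqrt n\operatorname{dist}(\Pi_k\theta,(1+\varepsilon)E_n)-C\sqrt k .$$
Hence, by (4),
$$\big(-2\log\mathrm P_\theta\{\hat\beta\ge\beta\}\big)^{1/2}\ge\sqrt n\operatorname{dist}(\Pi_k\theta,(1+\varepsilon)E_n)-(C+1)\sqrt k .$$
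Since $nT_\theta(N(\kappa))\le QN(\kappa)$, this extends to $k>N(\kappa)$ with $a_1=C+1+\sqrt Q$ in place of $C+1$. The first inequality follows.

For the second, take $\eta$ and $\tilde\xi$ from Lemma 7. Choose $a_2\in(0,1)$ with $a_2(4/\varepsilon+1+\sqrt B)\le\sqrt\eta$. Write $D=D_n(\theta;1-\varepsilon,a_2)$ and define $k_0\ge N$ by
$$a_2\sqrt{k_0}=\sqrt N+\varepsilon D/4 .$$
Let $x$ be the point of $(1-\varepsilon)E_n$ nearest to $\Pi_{k_0}\theta$, and let $y=\sqrt n(\theta-\Pi_{k_0}\theta)$. Then
$$\|\sqrt n\theta-\sqrt nx-y\|\le D+a_2\sqrt{k_0}=(1+\varepsilon/4)D+\sqrt N .$$
Every $x'\in E_n$ satisfies $nT_{x'}(N)\le BN$. Therefore, for $k>k_0$,
$$\|\Pi_ky\|\le D+a_2\sqrt k+\sqrt{BN}\le\sqrt{\eta k},$$
while $\Pi_ky=0$ for $k\le k_0$.

Let $\tilde{\mathrm P}$ be the law under which $Y=\sqrt nx+y+\tilde\xi$. By Lemma 7, $\tilde{\mathrm P}\{\hat\beta>\beta\}\to1$ uniformly in $\theta$. Only $O(N)$ variances have been changed, each by a fixed factor, so
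$$\mathrm{KL}(\tilde{\mathrm P},\mathrm P_\theta)\le\tfrac12\big((1+\varepsilon/4)D+\sqrt N\big)^2+CN .$$
Now use (5) and $(1+\varepsilon/4)^2<1+\varepsilon$. □

**Theorem 4.** *Let $\kappa<\bar\beta<\beta$, and put $\gamma=p-2\bar\beta$, $s=2\bar\beta/p$ and $\chi=1-s/\gamma$.*

1. *If $T_\theta(k)\sim Ak^{-2\bar\beta}$ with $A>0$, and $A_*=A\pi s/\sin(\pi s)$, then*
$$-\log\mathrm P_\theta\{\hat\beta\ge\beta\}\sim\frac{(1-s)A_*}2\Big(\frac{sA_*}{\gamma B}\Big)^{2\bar\beta/\gamma}n^\chi .$$
2. *If $T_\theta(k)\asymp k^{-2\bar\beta}$, then $-\log\mathrm P_\theta\{\hat\beta\ge\beta\}\asymp n^\chi$.*
3. *If $T_\theta(k)=k^{-2\bar\beta+o(1)}$, then $-\log\mathrm P_\theta\{\hat\beta\ge\beta\}=n^{\chi+o(1)}$.*

*The same holds for the event $\{\hat\beta>\beta\}$.*

*Proof.* In each case $\theta\in\Theta_\kappa$. Let $d(\rho)=\operatorname{dist}(\theta,\rho E_n)$. Truncation maps $E_n$ into itself, so with $k=N(\bar\beta)$,
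$$\sqrt n\,d(\rho)-\sqrt{nT_\theta(k)}-a\sqrt k\le D_n(\theta;\rho,a)\le\sqrt n\,d(\rho).$$
Here $nT_\theta(k)+k+N=n^{1/(2\bar\beta+1)+o(1)}$. Also $\chi>1/(2\bar\beta+1)$, because $p\gamma>2\bar\beta+1$.

Part 1 now follows from Theorem 3 and Lemma 9 on letting $\varepsilon\to0$. For parts 2 and 3, enclose $T_\theta$ between multiples of $k^{-2\bar\beta}$, or of $k^{-2\bar\beta\mp\delta}$ with $\delta$ arbitrarily small, and use the monotonicity in Lemma 9. □

**Example 1.** Let $\kappa=1/2$, $\theta_i^2=i^{-3}$ and $\beta=3/2$. Then $\bar\beta=1$ and
$$-\log\mathrm P_\theta\{\hat\beta\ge3/2\}\sim\frac{\pi\sqrt2}{128}\,n^{3/4}.$$
The exponent in Theorem 2 of Belitser and Enikeeva has order $n^{1/5}$ for this signal. Part 2 of Theorem 4 covers all signals that are self-similar of order $\bar\beta$ in the sense of Szabó et al. (2015).

## 4 Auxiliary results

A *profile* is a continuous function $v\ge1$ on $(0,\infty)$ that equals $1$ outside a compact subset of $(0,\infty)$. Put $K(v)=\frac12\int(v-1-\log v)\,du$.

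A *$q$-configuration* $\Gamma$ consists of a profile $v$ and a finite, possibly empty, list of triples $(u_j,\nu_j,\rho_j)$ of positive numbers with $\sum_ju_j^{p-1}\nu_j\le q$. The profile will inflate the noise variances. The triples will describe the position, energy and amplification of the coordinates of the signal. Set
$$F_\Gamma(t)=\int h_tv\,du+\sum_j\rho_j^2\nu_jh_t(u_j),\qquad K_\Gamma=K(v)+\frac12\sum_j(\rho_j-1)^2\nu_j .$$
Call $\Gamma$ *feasible* if the continuous function $F_\Gamma$ exceeds $pB$ on $[0,1]$. Feasible configurations exist: take $v$ large on $[1,2]$.

**Lemma 1.** *The infimum $J$ of $K_\Gamma$ over feasible $q$-configurations is at most $I(\beta,q)$. The supremum defining $I(\beta,q)$ may be restricted to measures with finite support in $(0,1)$ and $\sup g_\lambda<1$.*

*Proof.* Two configurations can be mixed by averaging the profiles and joining the lists, with the $\nu_j$ multiplied by the mixing weights. Under mixing, $F_\Gamma$ is affine and $K_\Gamma$ is convex. Hence
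$$\mathcal U=\{(f,x)\in C[0,1]\times\mathbb R:\ f<F_\Gamma-pB\text{ and }x>K_\Gamma\text{ for some }\Gamma\}$$
is open and convex, and it does not contain $(0,J)$.

By the separation theorem there are a signed measure $\lambda$ and a number $\alpha$ with $\alpha x-\frac12\int f\,d\lambda>\alpha J$ on $\mathcal U$. Decreasing $f$ and increasing $x$ shows that $\lambda\ge0$ and $\alpha\ge0$. Since $\mathcal U$ contains a point $(0,x)$, we have $\alpha>0$, and we may take $\alpha=1$. Thus, with $g=g_\lambda$, every configuration satisfies
$$2J\le pB|\lambda|+\int(v-1-\log v-gv)\,du+\sum_j\nu_j\big((\rho_j-1)^2-g(u_j)\rho_j^2\big).$$
This forces $g\le1$, since otherwise the integral is unbounded below.

Let $v$ increase to $1/(1-g)$. By monotone convergence the integral tends to $\int\log(1-g)\,du$. If $q>0$, use a single triple with $\nu=qu^{1-p}$, and note that
$$\inf_{\rho>0}\{(\rho-1)^2-g\rho^2\}=-\frac g{1-g}.$$
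Optimizing over $u$ gives $J\le\Phi_q(\lambda)\le I(\beta,q)$.

For the second assertion, take any $\lambda$ with $g_\lambda\le1$ and any $\varepsilon\in(0,1)$. Move each $t$ to $t'=\min\{\lfloor mt\rfloor+1,m-1\}/m$. By the product formula in (7), $h_{t'}\le(1+\varepsilon)h_t$ for all $t$ when the integer $m$ is large. The image of $\lambda$, multiplied by $1-\varepsilon$, is a measure $\lambda'$ with $g_{\lambda'}\le(1-\varepsilon^2)g_\lambda$. Hence $\Phi_q(\lambda')\ge\Phi_q(\lambda)-\varepsilon pB|\lambda|/2$. □

**Lemma 2.** *We have $I(\beta,0)=I(\beta)$, and $I(\beta,q)>0$ for $0\le q<q^*$.*

*Proof.* With $r$ and $\omega$ as in the definition of $I(\beta)$, put
$$z=re^{\mathrm ip\omega},\qquad\lambda^*=(1-r^2)\delta_0+p^{-1}|1-z|^2\delta_1 .$$
Expanding gives $1-g_{\lambda^*}(u)=|u^p+z|^2/(1+u^p)^2$. Thus $v^*=1/(1-g_{\lambda^*})$ is bounded. Scaling for positive $z$, followed by analytic continuation, yields
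$$\int\frac{du}{u^p+z}=Bz^{1/p-1},\qquad\int\log\frac{u^p+z}{u^p+1}\,du=pB(z^{1/p}-1).$$
The second identity gives $\Phi_0(\lambda^*)=I(\beta)$. Taking imaginary parts in the first, with and without a factor $z$, gives
$$\int\frac{u^p\,du}{|u^p+z|^2}=B\,\frac{r^{1/p}\sin\omega}{r\sin p\omega}=B,\qquad\int\frac{du}{|u^p+z|^2}=(p-1)B\,\frac{R(\omega)}r .$$
Let $F^*(t)=\int h_tv^*\,du$. It follows that $F^*(1)=pB$ and $F^*(0)\ge pB$, with equality when $r<1$. In particular, $\int(F^*-pB)\,d\lambda^*=0$.

We claim that $F^*\ge pB$ on all of $[0,1]$. Since $\partial_xW(u/x)=x^{-1}h_1(u/x)$,
$$F^*(t)=\frac1{1-t}\int_t^1\varphi(x)\,dx,\qquad\varphi(x)=\int h_1(u)v^*(xu)\,du .$$
The function $g_{\lambda^*}$ is a concave quadratic in the monotone function $W$, so $v^*$ is quasi-concave. In logarithmic variables, $\varphi$ is the convolution of $v^*$ with the reflection of the integrable log-concave kernel $y\mapsto pe^{(p+1)y}(1+e^{py})^{-2}$.

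The convolution of a log-concave density with a unimodal density is unimodal (Ibragimov (1956)). Apply this to restrictions of $v^*$ to compact intervals and pass to the limit. This shows that $\varphi$ is quasi-concave.

Suppose $F^*(t)<pB$ for some $t\in(0,1)$. Since $F^*(0)\ge pB$, there is $x<t$ with $\varphi(x)>pB$. Also $\varphi(1)=pB$. Hence $\varphi\ge pB$ on $[x,1]$, which contradicts $F^*(t)<pB$. The claim follows.

By concavity of the logarithm, every $\lambda$ with $g_\lambda\le1$ satisfies
$$2\Phi_0(\lambda)-2\Phi_0(\lambda^*)\le\int(pB-F^*)\,d(\lambda-\lambda^*)\le0 .$$
So $I(\beta,0)=I(\beta)$.

Finally, $u^{1-p}h_1(u)=pu(1+u^p)^{-2}$ is maximal at $u_0=(2p-1)^{-1/p}$, and
$$u_0^{1-p}h_1(u_0)=(p-1)B/q^*.\tag{8}$$
Therefore $\Phi_q(\varepsilon\delta_1)=\frac\varepsilon2(p-1)B(1-q/q^*)+O(\varepsilon^2)$. This is positive for $q<q^*$ and small $\varepsilon$. □

In Lemmas 3–5, $N=N(\beta_n)$ and $q=Qe^{-2c/p}$, so that $Qn/N^p\to q$. We write $\hat N=N(\hat\beta)$. We also write $w_i[M]$ and $\Lambda[M]$ for the values at the point $b$ with $N(b)=M$.

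**Lemma 3.** *Uniformly over $\Theta_\beta(Q)$,*
$$\log\mathrm P_\theta\{\hat\beta\le\beta_n\}\le-(I(\beta,q)+o(1))N .$$
*For a fixed $\theta$ satisfying (6), the same bound holds with $I(\beta,0)$.*

*Proof.* In the second case read $q=0$. By Lemma 1 it suffices to obtain the exponent $\Phi_q(\lambda)$ when $\lambda$ has finite support in $(0,1)$, $\sup g_\lambda<1$ and $\Phi_q(\lambda)>0$.

Let $H_n=\sum_i\min(i^p,n)\theta_i^2$. On the ball, $H_n\le Qn^{1/p}$. Under (6), summation over dyadic blocks gives $H_n=o(n^{1/p})$. Considering $i\le n$ and $i>n$ separately, we also have
$$n\sum_i(1-w_i(b))\theta_i^2\le CH_n\qquad\text{if }b=\beta+O(1/\log n).\tag{9}$$
The event of interest is $\{\hat N\ge N\}$. We split it at $LN$, for a large constant $L$.

*The range $\hat N\ge LN$.* Put $\zeta=(1+\kappa)/(1+2\kappa)$. Cover $[LN,N(\kappa)]$ by $O(\log n)$ cells $[\zeta M,M]$ with $LN\le M\le N(\kappa)$. Choose $b'\in S_n$ with $N(b')\sim N$. For a given cell put
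$$a_i=w_i[M]-w_i(b')\in[0,1],\qquad V=\sum_iw_i[M].$$
By Lemma 8, uniformly over the cells, $V\ge M/2$ and $\Lambda[\zeta M]\ge(1+\kappa-o(1))V$. If $\hat N$ lies in the cell, then (3) gives
$$\sum_ia_iY_i^2\ge(1+\kappa-o(1))V-CN .$$
By (9), $n\sum_ia_i\theta_i^2\le CN$. For large $L$, the triangle inequality therefore yields $\sum_ia_i\xi_i^2\ge(1+\kappa/2)V$.

Since $\sum_ia_i\le V$, inequality (4) bounds the probability of the cell by $e^{-c_0M}$, where $c_0>0$ depends only on $\kappa$. Fix $L$ so large that also $c_0L>\Phi_q(\lambda)$. This range is then negligible.

*The range $N\le\hat N\le LN$.* For small $\delta>0$, cover it by finitely many cells $[(1-\delta)M,M]$, each with a fixed ratio $M/N\in[1,L]$. For each atom $t$ of $\lambda$ choose $b_t\in S_n$ with $N(b_t)\sim tM$. On the cell, (3) gives
$$\sum_i\big(w_i[M]-w_i(b_t)\big)Y_i^2\ge(1-t-\delta+o(1))\,pBM .$$
Integrating against $\lambda(dt)/(1-t)$, we get
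$$\sum_ig_iY_i^2\ge(pB|\lambda|-C\delta+o(1))M,\qquad g_i=\int\frac{w_i[M]-w_i(b_t)}{1-t}\,\lambda(dt)\ge0,\tag{10}$$
where $C$ does not depend on $\delta$.

As a function of $u=i/M$, the weight $g_i$ converges to $g_\lambda(u)$ locally uniformly on $(0,\infty)$. It is $O(\min(u^\sigma,u^{-\sigma}))$ for any fixed $\sigma$ with $\max(1,p-1)<\sigma<p$. Thus the convergence is uniform, also after multiplication by $u^{1-p}$, and the $g_i$ stay away from $1$. Now
$$\log\mathrm E_\theta\exp\Big\{\frac12\sum_ig_iY_i^2\Big\}=-\frac12\sum_i\log(1-g_i)+\frac n2\sum_i\frac{g_i\theta_i^2}{1-g_i}.$$
The first term equals $-\frac M2\big(\int\log(1-g_\lambda)\,du+o(1)\big)$. On the ball, the second term is at most
$$\frac M2\,\frac{Qn}{M^p}\Big(\sup_u\frac{u^{1-p}g_\lambda(u)}{1-g_\lambda(u)}+o(1)\Big),$$
and $Qn/M^p\le q+o(1)$. Under (6), the second term is $o(M)$ by (9).

Markov's inequality bounds the probability of (10) by $\exp\{-M(\Phi_q(\lambda)-C\delta+o(1))\}$. Use $M\ge N$, sum over the cells, and let $\delta\to0$. □

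**Lemma 4.** *Let $v$ be a profile. Let $y=y^{(n)}$ be vectors such that the measures $N^{-1}\sum_iy_i^2\delta_{i/N}$ are carried by a fixed compact subset of $(0,\infty)$ and converge weakly to a finite measure $m$. Suppose that*
$$F(t):=\int h_tv\,du+\int h_t\,dm>pB,\qquad0\le t\le1 .$$
*Let $\tilde{\mathrm P}$ be the law under which $Y_i=y_i+\sqrt{v(i/N)}\,\xi_i$. Then $\tilde{\mathrm P}\{\hat\beta\le\beta_n\}\to1$, and for any signals $\theta=\theta^{(n)}$,*
$$-\log\mathrm P_\theta\{\hat\beta\le\beta_n\}\le\big(\tfrac12+o(1)\big)\|y-\sqrt n\theta\|^2+(K(v)+o(1))N .$$
*The statement also holds along subsequences.*

*Proof.* Use the same noise sequence for all $n$, and let $Z_n=N^{-1}\sum_iY_i^2\delta_{i/N}$. Almost surely, $Z_n$ converges vaguely to $Z=v\,du+m$, and $Z_n(0,u]\le Cu$ with a random constant $C$. Indeed, the terms $\xi_i^2$ are handled by the strong law of large numbers. The cross term, tested against a continuous function of compact support, is centred Gaussian with variance $O(1/N)$. It tends to zero by the Borel–Cantelli lemma, and a countable family of test functions suffices.

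Fix such a realization. Choose $b_n\in S_n$ with $b_n\le\beta_n$ and $N(b_n)\sim N$. Suppose $\hat\beta>b_n$ infinitely often, and pass to a subsequence on which this holds and $\hat N/N\to t\in[0,1]$. We apply Lemma 8 in three cases.

- If $t=0$, then $\limsup G(\hat\beta)/N\le\inf_{\tau>0}\int W(u/\tau)\,dZ=0$, whereas $G(b_n)/N\to F(0)-pB>0$.
- If $0<t<1$, then $(G(b_n)-G(\hat\beta))/N\to(1-t)(F(t)-pB)>0$.
- If $t=1$, then $|Y|_b^2\to F(1)/(pB)>1$ uniformly on $[b_n,\hat\beta]$. By (1), $G$ strictly decreases on this interval.

Each case contradicts $G(\hat\beta)\ge G(b_n)$. This proves the first assertion. The second follows from (5), because
$$\mathrm{KL}(\tilde{\mathrm P},\mathrm P_\theta)=\tfrac12\|y-\sqrt n\theta\|^2+(K(v)+o(1))N .\qquad\square$$

**Lemma 5.**

1. *We have $\liminf N^{-1}\log\sup_{\Theta_\beta(Q)}\mathrm P_\theta\{\hat\beta\le\beta_n\}\ge-I(\beta,q)$. If $q>q^*$, the supremum tends to one.*
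2. *Every $\theta\in\ell_2$ satisfies $\liminf N^{-1}\log\mathrm P_\theta\{\hat\beta\le\beta_n\}\ge-I(\beta)$.*
3. *If (6) fails, then $\limsup N^{-1}\log\mathrm P_\theta\{\hat\beta\le\beta_n\}>-I(\beta)$.*

*Proof.* 1. Given a feasible $q$-configuration $\Gamma$, choose distinct indices $i_j\sim u_jN$. Let
$$\theta_{i_j}=(1-o(1))\sqrt{\nu_jN/n},\qquad y_{i_j}=\rho_j\sqrt n\,\theta_{i_j},$$
and let the other coordinates vanish. Since $N^p/n\to e^{2c/p}$, the factor $1-o(1)$ can be chosen so that $\theta\in\Theta_\beta(Q)$. Lemma 4 gives $-\log\mathrm P_\theta\{\hat\beta\le\beta_n\}\le(K_\Gamma+o(1))N$. Now apply Lemma 1.

If $q>q^*$, take $v\equiv1$ and the single triple $(u_0,qu_0^{1-p},1)$. By (7), the inequality $h_t(u_0)\ge h_1(u_0)$ is equivalent to
$$1+t+(2p-1)t^{p+1}\ge(2p+1)t^p,$$
which is the weighted arithmetic–geometric mean inequality. By (8),
$$F_\Gamma\ge B+(p-1)Bq/q^*>pB .$$
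For this configuration $\tilde{\mathrm P}=\mathrm P_\theta$, so the probability tends to one by Lemma 4.

2. The event $\hat\beta\le\beta_n$ says that some $b_1\in S_n$ with $b_1\le\beta_n$ satisfies $G(b_1)\ge G(b_2)$ for all $b_2\in S_n$ with $b_2>\beta_n$. Each difference $G(b_1)-G(b_2)$ is nondecreasing in every $Y_i^2$. The $Y_i^2$ are independent and stochastically increasing in $|\theta_i|$. Hence the probability of the event is monotone in $(|\theta_i|)_{i\in\mathbb N}$. Compare with $\theta=0$ and apply part 1 with $Q=0$.

3. If (6) fails, then $k^{2\beta}\sum_{k<i\le2k}\theta_i^2$ stays away from zero along a sequence of integers $k$. Otherwise, summation over dyadic blocks would give (6).

Consider $n=\lceil k^p\rceil$, so that $N\asymp k$. By the monotonicity just proved, we may replace $\theta$ by its restriction to $(k,2k]$, scaled down so that $y=\sqrt n\theta$ satisfies $\|y\|^2=\eta N$ for a fixed $\eta>0$. Along a further subsequence, the measures in Lemma 4 converge to some $m\ne0$. Choose $\varepsilon\in(0,1)$ with
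$$\varepsilon(p-1)B\le\int W(1-W)\,dm .$$

Let $v$ be the profile of any feasible $0$-configuration, and let $v_\varepsilon=(1-\varepsilon)v+\varepsilon$. Then $\int h_tv_\varepsilon\,du+\int h_t\,dm>pB$ for all $t$, and $K(v_\varepsilon)\le(1-\varepsilon)K(v)$ by convexity. Lemmas 4, 1 and 2 show that the upper limit is at least $-(1-\varepsilon)I(\beta)>-I(\beta)$. □

In the two remaining lemmas, $N=n^{1/p}$ and $\varepsilon\in(0,1)$.

**Lemma 6.** *There is a constant $C$ such that, for all large $n$, the event $\hat\beta\ge\beta$ implies*
$$\sqrt n\operatorname{dist}(\Pi_kX,(1+\varepsilon)E_n)\le C\sqrt k,\qquad N\le k\le N(\kappa).$$

*Proof.* Choose $b'\in S_n$ with $0<\beta-b'=o(1/\log n)$, and put $\Delta=\min(\hat\beta-b',\,p^2/\log n)>0$. Then
$$\Lambda(b')-\Lambda(\hat\beta)\le2\Delta\,U(b').$$
If $\Delta=\hat\beta-b'$, this holds because $\Lambda'=-2U$ and $U$ decreases. Otherwise it holds because $2p^2U(b')/\log n\sim2\Lambda(b')$.

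Let $\tau\in(0,1)$, $i\le\tau N$ and $b\in[b',b'+\Delta]$. Then $i^{2b+1}\ge(1-o(1))i^p$ and $w_i(b)\ge(1+e^{2p}\tau^p)^{-1}$. So, for small $\tau$ and large $n$,
$$-nw_i'(b)=2w_i(b)^2\,i^{2b+1}\log i\ge\frac2{1+\varepsilon}\,i^p\log i .$$
Integrate over $b$ and use (3) to obtain
$$\frac{2\Delta}{1+\varepsilon}\sum_{i\le\tau N}i^pX_i^2\log i\le\sum_i\big(w_i(b')-w_i(\hat\beta)\big)Y_i^2\le2\Delta\,U(b').$$
Since $U(b')\sim BN\log N$, we conclude that $\Pi_{\tau N}X\in(1+\varepsilon)E_n$.

Next choose $b''\in S_n$ with $N(b'')\sim\max(3N,k)$, uniformly in $k$. For $\tau N<i\le k$,
$$w_i(b'')-w_i(\hat\beta)\ge w_i(b'')-w_i(\beta)=w_i(b'')\big(1-w_i(\beta)\big)\big(1-i^{-2(\beta-b'')}\big).$$
For large $n$ the three factors are at least $(1+2^p)^{-1}$, $\tau^p/2$ and $1/2$. For the last one, use $2(\beta-b'')\ge p\log2/\log(2N)$. Thus (3) gives
$$\sum_{\tau N<i\le k}Y_i^2\le C\Lambda(b'')\le C'k .$$
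This bounds $n\|\Pi_kX-\Pi_{\tau N}X\|^2$, as required. □

**Lemma 7.** *There are $\eta\in(0,1)$, $L>0$ and events depending only on $\xi$, with probability tending to one, on which the following holds. Put $\tilde\xi_i=\sqrt\eta\,\xi_i$ for $i\le LN$ and $\tilde\xi_i=\xi_i$ otherwise. If*
$$Y=\sqrt nx+y+\tilde\xi,\qquad x\in(1-\varepsilon)E_n,\qquad\|\Pi_ky\|^2\le\eta k\ \text{ for all }k,$$
*then $\hat\beta>\beta$.*

*Proof.* Choose $b_+\in S_n$ with $0<b_+-\beta=o(1/\log n)$. By (1), it suffices to show that $|Y|_b<1$ for all $b\in[\kappa,b_+]$. We bound the three components of $Y$ on this interval.

First, $nw_i(1-w_i)\le\min(i^{2b+1},n)\le(1+o(1))i^p$. Hence, for large $n$,
$$|\sqrt nx|_b^2\le(1-\varepsilon/2)^2\,U(b_+)/U(b).\tag{11}$$
Second, $w_i(b)\log i$ varies by a bounded factor on each block $(2^{j-1},2^j]$, $j\ge1$, and the mean of $y_i^2$ over the block is at most $2\eta$. Hence $|y|_b^2\le C\eta$.

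Third, by Lemma 8, $|\tilde\xi|_b\le|\xi|_b\le\rho_0:=(1+\kappa)^{-1/2}$ for all these $b$, with probability tending to one.

By (11) and Lemma 8, there is $L_1>1$ such that $|\sqrt nx|_b\le(1-\rho_0)/2$ whenever $N(b)\ge L_1N$. For such $b$,
$$|Y|_b\le(1+\rho_0)/2+\sqrt{C\eta}.$$
For the remaining $b$,
$$|\tilde\xi|_b^2\le\eta+\frac1{U(b_+)}\sum_{i>LN}w_i[L_1N]\,\xi_i^2\log i .$$
By Lemma 8, the last term converges almost surely to $B^{-1}\int_L^\infty W(u/L_1)\,du$, which is less than $\eta$ for large $L$. In that case, with probability tending to one,
$$|Y|_b\le1-\varepsilon/2+\sqrt{C\eta}+\sqrt{2\eta}.$$
Choose $\eta$ so small that both bounds on $|Y|_b$ are less than one, and then choose $L$. □

## 5 Goodness-of-fit testing

To test $H_0:\theta\in\Theta_\beta$, consider the rule of Belitser and Enikeeva,
$$\psi_n=\mathbf 1\{\hat\beta\le\beta-c/\log n\}.$$
Its error probabilities are $\alpha_1(\theta)=\mathrm E_\theta\psi_n$ and $\alpha_2(\theta)=\mathrm E_\theta(1-\psi_n)$.

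**Theorem 5.** *Let $c\in\mathbb R$.*

1. *For every $\theta\in\Theta_\beta$, we have $\log\alpha_1(\theta)\sim-I(\beta)e^{2c/p^2}n^{1/p}$.*
2. *For $Q>0$, the size $\sup_{\Theta_\beta(Q)}\alpha_1(\theta)$ tends to zero if $c>\frac p2\log(Q/q^*)$, and to one if $c<\frac p2\log(Q/q^*)$.*
3. *If $T_\theta(k)=k^{-2\bar\beta+o(1)}$ with $\kappa<\bar\beta<\beta$, then $\alpha_2(\theta)=\exp\{-n^{\chi+o(1)}\}$.*

*Proof.* Parts 1 and 2 follow from Theorems 1 and 2. For small $\delta>0$ and large $n$,
$$\mathrm P_\theta\{\hat\beta\ge\beta+\delta\}\le\alpha_2(\theta)\le\mathrm P_\theta\{\hat\beta\ge\beta-\delta\}.$$
Part 3 follows from Theorem 4 and the continuity of $\chi$ in $\beta$. □

For $c=0$, Theorems 3 and 4 apply directly to $\alpha_2$. Both error exponents are then known with their constants whenever the alternative satisfies $T_\theta(k)\sim Ak^{-2\bar\beta}$.

**Remark 3.** Some condition on the alternative is needed however large $\beta-\bar\beta$ is. This follows from a gap construction of the kind used by Szabó et al. (2015).

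Let $\theta_{k_j}=k_j^{-\bar\beta}$, where $k_{j+1}\ge2k_j$, and let all other coordinates vanish. This signal has smoothness $\bar\beta$. Given $k_1,\dots,k_j$, Theorem 1 provides $n_j>n_{j-1}$ at which the signal formed by these $j$ terms gives $\hat\beta>\beta$ with probability at least $1-1/j$. Take the later indices so large that $n_jT_\theta(k_j)\le j^{-2}$. The later terms then change the law of the data by at most $1/j$ in total variation.

Thus $\mathrm P_\theta\{\hat\beta>\beta\}\to1$ along $n_j$. In particular, a gap larger than $1/2$ does not by itself ensure consistency, contrary to Remarks 5 and 12 of Belitser and Enikeeva (2005).

## 6 Discussion

The two errors arise in different ways. Under (6), the undersmoothing exponent is attained by inflating the noise at frequencies of order $N$, and it does not depend on the signal. For power-law tails, the oversmoothing exponent is attained by cancelling the signal from the much lower frequency $N^{1/\gamma}$ onwards. This explains why $\chi$ exceeds $1/(2\bar\beta+1)$.

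The results carry over to the inverse problem $X_i=i^{-d}\mu_i+n^{-1/2}\xi_i$ with prior variances $i^{-2\alpha-1}$ for $\mu_i$. One sets $\theta_i=i^{-d}\mu_i$ and $b=\alpha+d$.

Three questions are left open. For $0<q<q^*$, the exponent $I(\beta,q)$ is given only in variational form. The limit of the size at $c=c^*$ is not determined. For general signals, Theorem 3 identifies the leading constant only when its two bounds are asymptotically equal as $\varepsilon\to0$, which excludes the regime $D_n^2=O(N)$.

## 7 Appendix

Let $W_b$ and $B_b$ denote $W$ and $B$ with $2b+1$ in place of $p$.

**Lemma 8.** *Let $b_n\to b>0$ and $N(b_n)/M_n\to t\in(0,\infty)$. Let $z_{ni}\ge0$ be such that $Z_n=M_n^{-1}\sum_iz_{ni}\delta_{i/M_n}$ converges vaguely on $(0,\infty)$ to $Z$, and $Z_n(0,u]\le Cu$ for all $u$. Then, for $j,l\in\{0,1\}$,*
$$\frac1{M_n}\sum_iw_i(b_n)\big(1-w_i(b_n)\big)^j\Big(\frac{\log i}{\log M_n}\Big)^lz_{ni}\to\int W_b(u/t)\big(1-W_b(u/t)\big)^j\,Z(du).$$
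*Moreover, uniformly for $b$ in compact subsets of $(0,\infty)$,*
$$\sum_iw_i(b)\sim B_bN(b),\qquad U(b)\sim B_bN(b)\log N(b),\qquad\Lambda(b)\sim(2b+1)B_bN(b),$$
*and, almost surely, $|\xi|_b^2\to1/(2b+1)$.*

*Proof.* As functions of $u=i/M_n$, the coefficients of $z_{ni}$ converge to the stated integrand locally uniformly on $(0,\infty)$. They are bounded by $C(1+u)^{-\sigma}$ for some $\sigma>1$. The condition $Z_n(0,u]\le Cu$ makes the contributions of small and large $u$ uniformly small. This proves the first assertion.

Apply it with $M_n=N(b_n)$, and with $z_{ni}=1$ or $z_{ni}=\xi_i^2$. In both cases $Z$ is Lebesgue measure. In the second case the hypotheses hold for all sequences $b_n$ at once, on the event $\{k^{-1}\sum_{i\le k}\xi_i^2\to1\}$. Convergence along every convergent sequence $b_n$ gives the uniformity.

Finally, the terms of $\Lambda(b)$ decrease in $i$, so $\Lambda(b)$ differs from the corresponding integral $(2b+1)B_bN(b)$ by $O(\log n)$. □

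**Lemma 9.** *For $\rho>0$, the distance $d(\rho)=\operatorname{dist}(\theta,\rho E_n)$ is a nondecreasing functional of $(T_\theta(k))_{k\in\mathbb N}$. Under the assumptions of Theorem 4, part 1,*
$$nd^2(\rho)\sim(1-s)A_*\Big(\frac{sA_*}{\rho^2\gamma B}\Big)^{2\bar\beta/\gamma}n^\chi .$$

*Proof.* The point $0$ satisfies the constraint defining $\rho E_n$ strictly, so Lagrange duality applies. Writing the multiplier as $1/(M^p\log M)$, we obtain
$$d^2(\rho)=\sup_{M>1}\Big\{\Sigma(M)-\frac{\rho^2BN\log N}{M^p\log M}\Big\},$$
where
$$\Sigma(M)=\sum_i\phi_i\theta_i^2,\qquad\phi_i=\frac{i^p\log i}{i^p\log i+M^p\log M}.$$
The $\phi_i$ increase and $\phi_1=0$. Hence $\Sigma(M)=\sum_{k\ge1}(\phi_{k+1}-\phi_k)T_\theta(k)$, which proves the monotonicity.

Any fixed number of terms in the last sum contributes $O(M^{-p})=o(M^{-2\bar\beta})$. To find the asymptotics of $\Sigma(M)$ we may therefore take $\theta_i^2=2\bar\beta Ai^{-2\bar\beta-1}$. Since $\phi_i\le\min(1,(i/M)^p)$, convergence of Riemann sums gives
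$$M^{2\bar\beta}\,\Sigma(M)\to2\bar\beta A\int\frac{u^{p-2\bar\beta-1}}{1+u^p}\,du=A_* .$$
In particular, $\Sigma(M)\le CM^{-2\bar\beta}$ for all $M>1$.

Put $M=xN^{1/\gamma}$ and let $\delta>0$ be small. For $x\le\delta$ the expression in braces is negative, because $\log N\ge\log M$. For $x\ge1/\delta$ it is at most $C\delta^{2\bar\beta}N^{-2\bar\beta/\gamma}$. Uniformly for $\delta\le x\le1/\delta$, it equals
$$N^{-2\bar\beta/\gamma}\big(A_*x^{-2\bar\beta}-\rho^2\gamma Bx^{-p}+o(1)\big).$$
Maximizing over $x$ and using $nN^{-2\bar\beta/\gamma}=n^\chi$ completes the proof. □
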